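\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumA}{\textbf{A}\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eng}{\mathsf{e}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\lse}{\operatorname{lse}}
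\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{On non-convergence of on-policy entropy-regularized Q-learning\\ in linear MDPs, and a sampling rule that converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether entropy-regularized Q-learning with linear function approximation converges, and has a Gaussian limit, without the covariance domination condition used in its analysis. The natural substitute is on-policy sampling, and we show that it fails even when there is no approximation error. For every discount factor we construct a linear MDP with two actions and zero rewards on which, at every temperature and with probability arbitrarily close to one, the iterates oscillate forever and their Polyak--Ruppert average is inconsistent. This happens although the projected Bellman equation has a unique solution, which is exact and locally stable. Moreover, a linear image of the iterates can be made to follow any differential equation that points into a ball. The construction extends to Q-learning with Boltzmann exploration and to expected SARSA. We then show that drawing the inverse temperature of the behavior policy uniformly at random restores almost sure convergence and the central limit theorem. This holds for all features that represent the optimal action-value function, provided that the optimal policy is within $O(\sqrt{1-\gamma})$ of a reference policy in log-ratio. No continuous sampling rule based on the current action values improves the order of this radius.
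\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} can diverge under linear function approximation \cite{baird}, so its statistical analysis has to begin with an assumption that forces convergence. Rubtsov, Singh, Moulines, Naumov and Samsonov \cite{source} recently obtained a Gaussian approximation with rate $\tilde O(n^{-1/4})$ for the Polyak--Ruppert average of entropy-regularized Q-learning \cite{haarnoja}. Regularization lets them drop the assumption of a unique optimal policy. They still need a version of the covariance domination condition of \cite{melo},
\begin{equation}\label{eq:melo}
\Sigma_\phi^{\pi_b}-\gamma^2\Sigma_\phi^{\theta}\succeq\kappa I\qquad\text{for all }\theta\in\rset^d .
\end{equation}
The two matrices are the second moments of the features under the behavior policy $\pi_b$ and under the softmax policy with parameter $\theta$. Condition \eqref{eq:melo} is severe. For tabular features and $A$ actions it forces $\gamma^2<1/A$ (compare \cite{chen2022}). It also does not weaken as the temperature grows, because the family of softmax policies is the same at all temperatures.

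Entropy regularization seems to offer a way out. The softmax policy explores, so the agent can act with the very policy that it evaluates. The two matrices in \eqref{eq:melo} then coincide at the current parameter, as they do for on-policy temporal difference learning \cite{tvr}. In a linear MDP \cite{jin} there is no approximation error either, and the mean update has exactly one zero. None of the usual explanations of failure applies. This leads to the following question.
\begin{quote}\itshape
If the behavior policy may depend on the current iterate, does entropy-regularized Q-learning converge, with Gaussian fluctuations, under no condition of the form \eqref{eq:melo}?
\end{quote}
\textbf{Our main contribution} is to show that on-policy sampling gives a negative answer, and to identify a sampling rule that gives a positive one.
\begin{itemize}
\item On-policy sampling fails in linear MDPs for every $\gamma\in(0,1)$, and a single instance fails at all temperatures. The iterates can reproduce arbitrary prescribed dynamics (Theorem~\ref{thm:main}). The construction also covers two classical unregularized algorithms (Proposition~\ref{prop:other}).
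\item Multiplying the inverse temperature of the behavior policy by a uniform random variable, with no change to the update, gives global convergence and a central limit theorem (Theorem~\ref{thm:clt}). The features need only represent the optimal action-value function. The one remaining condition involves only $\gamma$ and the distance from the optimal policy to a reference policy.
\item As $\gamma\to1$, the distance allowed by this condition is within a factor $1.64$ of the best possible for continuous rules based on the current action values (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related works}
Rates of Gaussian approximation for tabular Q-learning are given in \cite{rubtsov,liu2026}. With function approximation and a fixed behavior policy, the analyses in \cite{melo,chen2022,source} use conditions like \eqref{eq:melo}. One can avoid them by changing the update, for example with a target network and truncation \cite{chen2023}. Van der Laan and Kallus \cite{vdl} combine reweighting with temperature annealing for soft fitted Q-iteration. We keep the update of \cite{source} and change only the sampling.

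For sampling that depends on the parameter, existence of fixed points goes back to \cite{dfvr}, and boundedness of the iterates is studied in \cite{gordon,meyn,lxz}. Convergence of SARSA and related methods is known when the Lipschitz constant of the policy is small compared with constants of the instance \cite{perkins,melo,zou}.

The failures that we know of have other causes than ours. Policy oscillation and chattering \cite{ndp,gordon} come from errors in policy evaluation. The closest results are those of Gopalan and Thoppe \cite{gopalan} and of Mehta and Meyn \cite{mehta}. They show that representing the optimal action-value function does not exclude spurious limits, and Theorem~\ref{thm:lower} is an example of this type. In a linear MDP the projected Bellman equation has no spurious solutions. Cycles without approximation error are known for optimistic policy iteration with externally chosen update frequencies \cite[Chapter~5]{ndp}. To our knowledge, Theorem~\ref{thm:main} is the first proof of non-convergence for on-policy softmax Q-learning in a linear MDP. Its universality statement is in the spirit of \cite{smale,andrade}, which concern competing species and learning in games.

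\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\osc_a f(a)=\max_af(a)-\min_af(a)$. The positive constants $c,C$ may change from line to line.

\section{Main results}
\subsection{Q-learning with function approximation}
Consider an MDP $(\cS,\cA,\MK,r,\gamma)$ with $\gamma\in(0,1)$ and features $\phi(s,a)\in\rset^d$, which form the rows of a matrix $\Phi$.

\begin{assumA}\label{a:reg}
The sets $\cS$ and $\cA$ are finite, of sizes $S$ and $A$. Rewards are deterministic real numbers. The matrix $\Phi$ has rank $d$, and $\|\phi(s,a)\|\le1$.
\end{assumA}
\begin{assumA}\label{a:irr}
The state chain is irreducible under the uniform policy.
\end{assumA}

For a temperature $\lambda>0$, put $Q_\theta=\Phi\theta$ and
\[
V_\theta(s)=\lambda\log\sum_ae^{Q_\theta(s,a)/\lambda},\qquad
\pi_\theta(a\mid s)=e^{(Q_\theta(s,a)-V_\theta(s))/\lambda}.
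\]
The optimal regularized action-value function $Q^\star$ is the unique solution of $Q^\star=r+\gamma\MK V^\star$, where $V^\star$ and the optimal policy $\pi^\star$ are obtained from $Q^\star$ by the same formulas. Given behavior policies $(b_\theta)_{\theta\in\rset^d}$ and any initial state, the agent draws $a_t\sim b_{\theta_t}(\cdot\mid s_t)$ and $s_{t+1}\sim\MK(\cdot\mid s_t,a_t)$. With $z_t=(s_t,a_t,s_{t+1})$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad
F(\theta,z)=\phi(s,a)\big(r(s,a)+\gamma V_\theta(s')-Q_\theta(s,a)\big).
\end{equation}
The algorithm is \emph{on-policy} if $b_\theta=\pi_\theta$. The Polyak--Ruppert average is $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$.

\begin{assumA}\label{a:steps}
The step sizes are $\alpha_t=c_0(t+k_0)^{-\omega}$ with $c_0>0$, $k_0\ge1$ and $\omega\in(1/2,1)$.
\end{assumA}
\begin{assumA}\label{a:real}
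There is $\theta^\star\in\rset^d$ with $Q_{\theta^\star}=Q^\star$.
\end{assumA}

We call the MDP \emph{linear} if $r$ and all the functions $(s,a)\mapsto\MK(s'\mid s,a)$ lie in the column span of $\Phi$. This is much stronger than \Aref{a:real}.

If $b_\theta$ is positive, then by \Aref{a:irr} it has a unique stationary law $\mu_\theta$, which charges every state--action pair. We use the same symbol for the stationary law of a transition. The mean update is
\[
\bar F(\theta)=\E_{\mu_\theta}[F(\theta,z)]=\Phi^\top\diag(\mu_\theta)\,(r+\gamma\MK V_\theta-Q_\theta).
\]
Under \Aref{a:real}, set $\Delta_t=\theta_t-\theta^\star$ and $G=-\E_{\mu_{\theta^\star}}[\nabla F(\theta^\star,z)]$. The inequality $2x(x-y)\ge x^2-y^2$ and stationarity give, for all $w\in\rset^d$,
\begin{equation}\label{eq:G}
2w^\top Gw\ge\E_{\mu_{\theta^\star}}\Big[Q_w(s,a)^2-\gamma^2\Big(\sum_{a'}\pi^\star(a'\mid s)Q_w(s,a')\Big)^2\Big].
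\end{equation}
The first lemma explains why one would expect the on-policy algorithm to converge.

\begin{lemma}\label{lem:benign}
Assume \Aref{a:reg} and \Aref{a:irr}. Let the MDP be linear and let $b_\theta=\pi_\theta$. Then $\theta^\star$ is the only zero of $\bar F$. Moreover, $\nabla\bar F(\theta^\star)=-G$ and $G+G^\top\succ0$.
\end{lemma}
\begin{proof}
The residual $r+\gamma\MK V_\theta-Q_\theta$ lies in the span of $\Phi$, so $\bar F(\theta)=0$ only if the residual vanishes. Since it vanishes at $\theta^\star$, the derivative of $\mu_\theta$ does not contribute to $\nabla\bar F(\theta^\star)$. By Jensen's inequality, the right side of \eqref{eq:G} is at least $(1-\gamma^2)\E_{\mu_{\theta^\star}}[Q_w^2]$.
\end{proof}

\subsection{Non-convergence of on-policy Q-learning}
In the next theorem there are two actions and all rewards are zero. Hence $Q^\star$ is the constant $\gamma\lambda\log2/(1-\gamma)$, and $\pi^\star$ is uniform. In particular, the algorithm started at $\theta_0=0$ begins with the optimal policy.

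\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4)$. Let $v:\rset^k\to\rset^k$ be continuous, with $\langle x,v(x)\rangle<0$ whenever $\|x\|=1$. There exist a linear MDP with $\cA=\{1,2\}$ and $r\equiv0$ that satisfies \Aref{a:reg} and \Aref{a:irr}, a state $\eng$, a matrix $\mathrm L\in\rset^{k\times d}$, and constants $\beta,C>0$ with the following property.

For every $\lambda>0$ and all step sizes satisfying \Aref{a:steps}, with probability at least $1-C\sum_t\alpha_t^2$, the on-policy iterates started at $\theta_0=0$ are bounded and satisfy:
\begin{enumerate}
\item[(i)] $\liminf_t\pi_{\theta_t}(1\mid\eng)\le\frac12+\varepsilon$ and $\limsup_t\pi_{\theta_t}(1\mid\eng)\ge1-\varepsilon$;
\item[(ii)] $\limsup_tQ_{\theta_t}(\eng,a)\le\varepsilon\,Q^\star(\eng,a)$ for both actions, and hence the same holds for $\bar\theta_n$;
\item[(iii)] the sequence $x_t=\mathrm L\theta_t/\lambda$ obeys, for all $0\le j<l$,
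\[
\Big\|x_l-x_j-\beta\sum_{t=j}^{l-1}\alpha_tv(x_t)\Big\|\le\varepsilon\Big(1+\beta\sum_{t=j}^{l-1}\alpha_t\Big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Most of the action takes place in a block $Y$ of the parameter whose optimal value is $0$. The MDP has three kinds of states.

A \emph{room} is a pair of states with opposite features $\pm\psi$. It contributes $-\psi\psi^\top Y$ to the mean update. Rarely visited \emph{gates} let the softmax policy choose between rooms, so that the time spent in each room is a Gaussian kernel weight in $Y$. Together, rooms and gates approximate any vector field that decreases $\|Y\|$.

A single \emph{engine} state $\eng$ makes up for this loss. When its policy is uniform, the entropy bonus pushes its action values up. When its policy is nearly deterministic, the bonus disappears and the value of the chosen action falls. We steer $Y$ around a loop on which the rise takes place at a higher action value than the fall. The temporal difference errors at $\eng$ then cancel over a period, as they must in a linear MDP, but their net effect on $\|Y\|^2$ is positive. This surplus sustains the loop and drives $k$ further coordinates along $v$. The full proof is in Appendix~\ref{app:main}.

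\paragraph{Discussion.}
The probability in Theorem~\ref{thm:main} tends to one as $k_0\to\infty$. By (ii), on this event $\sqrt n(\bar\theta_n-\theta^\star)$ escapes to infinity in a half-space. Its convex distance to any fixed Gaussian law therefore has lower limit at least $1-C\sum_t\alpha_t^2$. Yet Lemma~\ref{lem:benign} applies, and the chain in our example is geometrically ergodic uniformly over all policies.

Part (iii) says that $x_t$ is an approximate Euler scheme for $\dot x=v(x)$ for all time. If $v$ is $L$-Lipschitz, Gronwall's inequality keeps $x_t$ within $\varepsilon(1+T)e^{LT}$ of the exact scheme on every window with $\beta\sum\alpha_t\le T$. So the oscillation need not resemble a simple cycle. For instance, $v$ can be the Lorenz field after an affine change of variables.

One instance serves all temperatures. Thus the principle that a high enough temperature gives convergence on a fixed instance, known for SARSA \cite{melo,zou}, is false for the entropy-regularized backup. Our instances are large, slowly mixing and ill-conditioned, and we do not estimate $\beta$ or $C$.

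If a reward takes the place of the entropy bonus, the same construction applies to Q-learning with Boltzmann exploration and to expected SARSA.

\begin{proposition}\label{prop:other}
In \eqref{eq:update}, replace $V_\theta(s)$ by $\max_aQ_\theta(s,a)$ or by $\sum_a\pi_\theta(a\mid s)Q_\theta(s,a)$, and keep $b_\theta=\pi_\theta$ and $\theta_0=0$. For every $\lambda>0$ and all $\gamma,\varepsilon,v$ as in Theorem~\ref{thm:main}, there exist a linear MDP with two actions satisfying \Aref{a:reg} and \Aref{a:irr}, and $\eng,\mathrm L,\beta,C$, such that the following holds under \Aref{a:steps}. With probability at least $1-C\sum_t\alpha_t^2$, statement (iii) is true and
\[
\liminf_t\pi_{\theta_t}(1\mid\eng)\le\varepsilon,\qquad\limsup_t\pi_{\theta_t}(1\mid\eng)\ge1-\varepsilon .
\]
\end{proposition}

\subsection{Gaussian approximation under tempered sampling}
Fix a positive reference policy $\pi_{\rm ref}$, for example the uniform one. For $u\in[0,1]$ define
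\begin{equation}\label{eq:tempered}
\pi_{\theta,u}(a\mid s)\propto\pi_{\rm ref}(a\mid s)^{1-u}e^{uQ_\theta(s,a)/\lambda},\qquad
b_\theta=\int_0^1\pi_{\theta,u}\,du .
\end{equation}
Sampling from $b_\theta$ costs one extra uniform random variable per step.

\begin{algorithm}[h]
\caption{Entropy-regularized Q-learning with tempered sampling}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} step sizes $\{\alpha_t\}$, reference policy $\pi_{\rm ref}$, any $\theta_0$ and $s_0$.
\FOR{$t=0,1,\ldots$}
\STATE Draw $u_t$ uniformly from $[0,1]$, then $a_t\sim\pi_{\theta_t,u_t}(\cdot\mid s_t)$.
\STATE Observe $s_{t+1}$ and compute $\theta_{t+1}$ by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With the convention $\sinh(0)/0=1$, put
\[
D=\max_s\,\osc_a\log\frac{\pi^\star(a\mid s)}{\pi_{\rm ref}(a\mid s)},\qquad
\kappa_D=1-\frac{\gamma^2}2\Big(1+\frac{\sinh D}D\Big).
\]

\begin{theorem}\label{thm:clt}
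Assume \Aref{a:reg}--\Aref{a:real} and $\kappa_D>0$. Then, for every $\theta_0$, Algorithm~\ref{alg} satisfies $\theta_t\to\theta^\star$ almost surely. The matrix $G$ is invertible, and
\[
\sqrt n\,(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N\big(0,G^{-1}\Sigma_{\beps}G^{-\top}\big),\qquad
\Sigma_{\beps}=\E_{\mu_{\theta^\star}}\big[F(\theta^\star,z)F(\theta^\star,z)^\top\big].
\]
\end{theorem}

The proof rests on two lemmas. The first replaces \eqref{eq:melo} by an inequality that holds in each state and does not depend on the geometry of the features. It uses the thermodynamic integration identity for log-partition functions (see \cite{gelman}), which also appears in the monotonicity argument of \cite{source}. The rule \eqref{eq:tempered} is designed to imitate the measure in that identity.

\begin{lemma}\label{lem:dom}
Under \Aref{a:real}, for all $\theta$ and $s$,
\[
\gamma^2\big(V_\theta(s)-V^\star(s)\big)^2\le(1-\kappa_D)\sum_ab_\theta(a\mid s)\big(Q_\theta(s,a)-Q^\star(s,a)\big)^2 .
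\]
\end{lemma}
\begin{proof}
We omit $s$ and write $\Delta=\theta-\theta^\star$. Differentiating $V$ along the segment from $\theta^\star$ to $\theta$ gives
\[
V_\theta-V^\star=\int_0^1\sum_a\pi_{\theta,u}(a)\,p_u(a)\,Q_\Delta(a)\,du,\qquad p_u=\pi_{\theta^\star+u\Delta}/\pi_{\theta,u}.
\]
The ratio $p_u$ has mean one under $\pi_{\theta,u}$ and is proportional to $(\pi^\star/\pi_{\rm ref})^{1-u}$. Its extreme values $m\le M$ therefore satisfy $M/m\le e^{(1-u)D}$. From $(M-p_u)(p_u-m)\ge0$ and the AM--GM inequality,
\[
\sum_a\pi_{\theta,u}(a)p_u(a)^2\le M+m-Mm\le\frac{(M+m)^2}{4Mm}\le\cosh^2\frac{(1-u)D}2 .
\]
The integral of the right side over $[0,1]$ is $(1+\sinh(D)/D)/2$. The claim follows from the Cauchy--Schwarz inequality in $(u,a)$.
\end{proof}

Since Lemma~\ref{lem:dom} holds state by state, it can be telescoped along the trajectory, as in the worst-case analysis of temporal difference learning in \cite{schapire}. This needs neither mixing nor a projection. Let $\cF_t=\sigma(s_0,a_0,\ldots,s_t)$ and
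\[
X_t=\phi(s_t,a_t)^\top\Delta_t,\qquad e_t(s)=V_{\theta_t}(s)-V^\star(s),\qquad
L_t=\|\Delta_t\|^2-\alpha_t\gamma^2e_t(s_t)^2 .
\]

\begin{lemma}\label{lem:lyap}
Under \Aref{a:reg}, \Aref{a:steps} and \Aref{a:real}, Algorithm~\ref{alg} satisfies $(1-\alpha_t)\|\Delta_t\|^2\le L_t\le\|\Delta_t\|^2$ and
\[
\E[L_{t+1}\mid\cF_t]\le L_t-\kappa_D\,\alpha_t\,\E[X_t^2\mid\cF_t]+C\alpha_t^2(1+\|\Delta_t\|^2).
\]
\end{lemma}
\begin{proof}
The map $\theta\mapsto V_\theta(s)$ is $1$-Lipschitz. This gives the first claim, and also the bound $\|\theta_{t+1}-\theta_t\|\le C\alpha_t(1+\|\Delta_t\|)$. The temporal difference error in \eqref{eq:update} equals $\delta_t^\star+\gamma e_t(s_{t+1})-X_t$, where $\delta_t^\star$ is its value at $\theta^\star$. By \Aref{a:real}, $\E[\delta_t^\star\mid\cF_t,a_t]=0$. Expanding the square and using $2x(y-x)\le y^2-x^2$, we get
\[
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\alpha_tX_t\delta_t^\star+\alpha_t\gamma^2e_t(s_{t+1})^2-\alpha_tX_t^2+C\alpha_t^2(1+\|\Delta_t\|^2).
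\]
Since $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$, replacing $\alpha_te_t(s_{t+1})^2$ by $\alpha_{t+1}e_{t+1}(s_{t+1})^2$ only changes the constant $C$. Hence
\[
L_{t+1}\le L_t+2\alpha_tX_t\delta_t^\star+\alpha_t\big(\gamma^2e_t(s_t)^2-X_t^2\big)+C\alpha_t^2(1+\|\Delta_t\|^2).
\]
Finally, $\gamma^2e_t(s_t)^2\le(1-\kappa_D)\E[X_t^2\mid\cF_t]$ by Lemma~\ref{lem:dom}.
\end{proof}

Appendix~\ref{app:clt} completes the proof of Theorem~\ref{thm:clt}. We now show that some restriction on $D$ is needed for every continuous rule based on the current action values.

\begin{theorem}\label{thm:lower}
Let $b$ be a map from $\rset^2$ to distributions on $\{1,2\}$ that is continuous at $0$, and let $b_\theta(\cdot\mid s)=b(Q_\theta(s,\cdot))$. Suppose that $D>0$ satisfies
\begin{equation}\label{eq:lower}
\gamma\log\cosh(D/2)>D\sqrt{1-\gamma}.
\end{equation}
For every $\lambda>0$ there is an instance satisfying \Aref{a:reg}, \Aref{a:irr} and \Aref{a:real}, with one state, two actions, $d=1$, $\theta^\star>0$ and $\osc_a\log\pi^\star(a)=D$, such that the following holds under \Aref{a:steps}. With probability at least $1-C\sum_t\alpha_t^2$, the iterates started at $0$ satisfy $\sup_t\theta_t\le\theta^\star/2$. The constant $C$ does not depend on the step sizes.
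\end{theorem}
\begin{proof}
After rescaling we may take $\lambda=1$. Write $b(0)=(b_1,b_2)$, where by symmetry $b_1\le b_2$. Set
\[
e=\frac{(b_2-b_1)D}2+\log\cosh\frac D2,\qquad m=\frac{\gamma e}{2(1-\gamma)},\qquad Q^\star=(m+b_2D,\;m-b_1D).
\]
Then $V^\star=m+e+\log2$. Take $r=Q^\star-\gamma V^\star$, $\theta^\star=\|Q^\star\|_\infty$ and $\phi=Q^\star/\theta^\star$. Under $b(0)$, the vector $Q^\star$ has mean $m$ and variance $b_1b_2D^2$. By \eqref{eq:lower},
\[
\theta^\star\bar F(0)=m^2+b_1b_2D^2-\gamma m(m+e)\le\frac14\Big(D^2-\frac{\gamma^2e^2}{1-\gamma}\Big)<0 .
\]
So $\bar F<0$ on an interval $I=[-\delta,\delta]$ with $0<\delta\le\theta^\star/2$.

By enlarging $C$ we may assume that $\alpha_0$ is small. As $F$ grows at most linearly, $\theta_t<-\delta$ then implies $\theta_{t+1}\le0$. Consider the martingale with increments $\alpha_t(F(\theta_t,z_t)-\bar F(\theta_t))\mathbf 1\{\theta_t\in I\}$. By Doob's inequality it stays in $(-\delta/2,\delta/2)$ with probability at least $1-C\sum_t\alpha_t^2$. On this event, a visit to $I$ that begins at a nonpositive point cannot end above $\delta$. Hence $\theta_t\le\delta$ for all $t$.
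\end{proof}

\paragraph{Discussion.}
Take $\pi_{\rm ref}$ uniform. As $\gamma\to1$, Theorem~\ref{thm:clt} gives convergence for $D\le(\sqrt{24}-o(1))\sqrt{1-\gamma}$. Theorem~\ref{thm:lower} excludes such a guarantee for $D\ge(8+o(1))\sqrt{1-\gamma}$. Both statements concern the class in \Aref{a:reg}, where rewards may have either sign.

The instances of Theorem~\ref{thm:main} have $D=0$, so tempered sampling converges on all of them, for every $\gamma$ and $\lambda$. The reason is visible in the identity $V_\theta(s)=\lambda\log A+\sum_ab_\theta(a\mid s)Q_\theta(s,a)$. Relative to $b_\theta$, the regularized backup is an ordinary expectation plus a constant. Relative to $\pi_\theta$, the added term is the entropy of the current policy, and its variation is what drives the oscillation.

Since $\sinh(D)/D\le e^{D^2/6}$, the condition $D^2\le12(1-\gamma)$ implies $\kappa_D>0$. For rewards in $[0,1]$ we have $D\le1/(\lambda(1-\gamma))$. Hence $\lambda^2\ge1/(12(1-\gamma)^3)$ suffices, whatever the dimension, the conditioning of the features, the mixing time and the number of actions. Unlike the result of \cite{source}, Theorem~\ref{thm:clt} is asymptotic and requires \Aref{a:real}.

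\begin{remark}
In a linear MDP with rewards in $[0,1]$, lower temperatures can be reached by annealing, an idea used for fitted iteration in \cite{vdl}. Here \Aref{a:real} holds at every temperature. The function $Q^\star/\lambda$ is optimal for the reward $r/\lambda$ at temperature one, so changing $1/\lambda$ by $h$ changes $\log\pi^\star$ by at most $h/(1-\gamma)$ in oscillation. Increase $1/\lambda$ from zero in steps of at most $\sqrt3(1-\gamma)^{3/2}$, using the final policy of each stage as the next reference. If the preliminary stages are long enough, then with probability arbitrarily close to one Theorem~\ref{thm:clt} applies at every stage, including the last.
\end{remark}

\section{Conclusion}
On-policy sampling, entropy regularization and an exact linear model together do not make Q-learning converge, and they allow its iterates to follow essentially arbitrary dynamics. Randomizing the inverse temperature of the behavior policy removes the covariance domination condition for realizable problems, in a range that is optimal up to a constant factor. Two questions remain open here: the rate of Gaussian approximation for Algorithm~\ref{alg}, and whether on-policy cycles exist when $\Phi$ is square and invertible.

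\appendix
\section{Notations}
The objects in Appendix~\ref{app:main} are chosen in the order of the rows below. Each may depend on $\gamma,\varepsilon,v$ and on the earlier rows.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$\Gamma,\ W$&Loop of action values at the engine, and the weight of the engine along it\\
$U,\ H,\ B,\ \Lambda$&Periodic functions and constants of the reduced system\\
$\rho,\ \cK,\ \cR$&Width of the trapping region, the region itself, and the reduced vector field\\
$\varepsilon_0$&Size of the perturbations that $\cK$ tolerates\\
$Y_1,\ldots,Y_J,\ N$&Centers of the rooms and sharpness of the kernel\\
$\eta$&Ratio of the slow and fast time scales\\
$\delta$&Bound on the accumulated noise\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with three reductions. Since $r\equiv0$ and $\theta_0=0$, the law of $(\theta_t/\lambda)_{t\ge0}$ does not depend on $\lambda$, so we take $\lambda=1$. Multiplying all features by a constant $\sigma$ has the same effect on $Q_{\theta_t}$ as multiplying all step sizes by $\sigma^2$, so we may ignore the bound $\|\phi\|\le1$. By taking $C\ge1$, we may assume $\sum_t\alpha_t^2\le1$.

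Put $q^\star=\gamma\log2/(1-\gamma)$. For $y\in\rset^2$, let $\lse(y)=\log(e^{y_1}+e^{y_2})$ and $\pi(y)=\nabla\lse(y)$. Define
\begin{equation}\label{eq:fgh}
f_a(y)=\pi_a(y)\big(\gamma\lse(y)-y_a\big),\qquad h(y)=f_1(y)+f_2(y),\qquad g(y)=\langle y,f(y)\rangle .
\end{equation}
These describe a state that returns to itself and has action values $m+y_a$. At such a state the mean update of $y$ is $f(y)-(1-\gamma)m\pi(y)$, and the mean update of $m$ is $h(y)-(1-\gamma)m$.

\subsection{The reduced system}
Below, $\varphi$ is an angle and $\oint$ denotes the average over one period.

\begin{lemma}\label{lem:loop}
There are points $y^+,y^-\in\rset^2$, with all coordinates at most $\varepsilon q^\star/2$, and a continuous periodic function $W>0$ with the following properties. First, $\pi_1(y^+)=1/2$ and $\pi_1(y^-)\ge1-\varepsilon/2$. Second, the loop $\Gamma(\varphi)=\frac12(y^++y^-)+\frac12(y^+-y^-)\cos\varphi$ satisfies
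\[
\oint W\,h(\Gamma)=0,\qquad \bar g:=\oint W\,g(\Gamma)>0 .
\]
\end{lemma}
\begin{proof}
Take $y^+=(\varepsilon q^\star/2,\varepsilon q^\star/2)$ and $y^-=(\varepsilon q^\star/4,-M)$. Then $h(y^+)=(1-\gamma)(1-\varepsilon/2)q^\star$ and $g(y^+)/h(y^+)=\varepsilon q^\star/2$. As $M\to\infty$, we have $h(y^-)\to-(1-\gamma)\varepsilon q^\star/4$ and $g(y^-)/h(y^-)\to\varepsilon q^\star/4$. Fix $M$ so large that $\pi_1(y^-)\ge1-\varepsilon/2$ and
\begin{equation}\label{eq:engine}
h(y^+)>0>h(y^-),\qquad\frac{g(y^+)}{h(y^+)}>\frac{g(y^-)}{h(y^-)} .
\end{equation}
Let $W^\pm$ be positive continuous densities on the circle, concentrated near the angles at which $\Gamma=y^\pm$. Set
\[
W=\frac{W^+}{\oint W^+h(\Gamma)}-\frac{W^-}{\oint W^-h(\Gamma)} .
\]
Then $\oint Wh(\Gamma)=0$. If the densities are concentrated enough, \eqref{eq:engine} gives $W>0$ and $\bar g>0$.
\end{proof}

By Lemma~\ref{lem:loop}, there are periodic $C^1$ functions $H$ and $U\ge2$ such that $H(0)=0$ and
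\begin{equation}\label{eq:UH}
H'=W\,h(\Gamma),\qquad UU'=W\,g(\Gamma)-\bar g-\langle\Gamma,\Gamma'\rangle ,
\end{equation}
because both right sides have average zero. Let $L_h$ be a Lipschitz constant of $h$ on the $1$-neighborhood of the loop. Put
\[
B=\max|H|+\frac{L_h+1}{1-\gamma},\qquad\Lambda=2B\max W+1 .
\]
For $\rho\in(0,1)$, write a point of $\rset^{k+4}$ as $Y=(y,\zeta,\rho x)$, where $y\in\rset^2$, $\zeta=R(\cos\varphi,\sin\varphi)\in\rset^2$ and $x\in\rset^k$. On $\{R>0\}$, let $\cX(Y)$ be the vector field given by
\[
\dot y=\Gamma'(\varphi)-\Lambda\big(y-\Gamma(\varphi)\big),\qquad\dot\varphi=1,\qquad
\dot R=U'(\varphi)-\big(R-U(\varphi)\big),\qquad\dot x=v(x).
\]
The \emph{reduced vector field} $\cR$ on pairs $(m,Y)\in\rset\times\rset^{k+4}$ is
\begin{equation}\label{eq:reduced}
\dot m=\rho W(\varphi)\big(h(y)-(1-\gamma)m\big),\qquad
\dot Y=\cX(Y)-(1-\gamma)mW(\varphi)\,(\pi(y),0,0).
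\end{equation}
Define the compact sets
\begin{align*}
\cT&=\{Y:\ \|y-\Gamma(\varphi)\|\le\rho,\ |R-U(\varphi)|\le\rho,\ \|x\|\le1\},\\
\cK&=\{(m,Y):\ Y\in\cT,\ |m-\rho H(\varphi)|\le B\rho\}.
\end{align*}
Note that $|m|\le2B\rho$ on $\cK$. If $Y^\circ=(\Gamma(0),(U(0),0),0)$, then $(0,Y^\circ)$ is an interior point of $\cK$.

\begin{lemma}\label{lem:trap}
For all sufficiently small $\rho$ the following hold.
\begin{enumerate}
\item[(a)] There is a continuous $\psi:\cT\to\rset^{k+4}$ such that $\cX(Y)=W(\varphi)(f(y),0,0)-\psi(Y)\psi(Y)^\top Y$ on $\cT$.
\item[(b)] There is $\varepsilon_0>0$ such that $\xi+\tau(\cR(\xi)+e)\in\cK$ whenever $\xi\in\cK$, $0<\tau\le\varepsilon_0$ and $\|e\|\le\varepsilon_0$. Such a step increases $\varphi$ by an amount between $\tau/2$ and $2\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z(Y)=\cX(Y)-W(\varphi)(f(y),0,0)$. Then
\[
\langle Y,Z\rangle=\langle y,\Gamma'-\Lambda(y-\Gamma)\rangle+R\,(U'-R+U)+\rho^2\langle x,v(x)\rangle-Wg(y).
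\]
As $\rho\to0$, this converges uniformly on $\cT$ to $\langle\Gamma,\Gamma'\rangle+UU'-Wg(\Gamma)$, which equals $-\bar g$ by \eqref{eq:UH}. So $\langle Y,Z\rangle<0$ on $\cT$ for small $\rho$, and we can take $\psi=Z/\sqrt{-\langle Y,Z\rangle}$.

(b) Along \eqref{eq:reduced} we have $\dot x=v(x)$, $\frac d{dt}(R-U)=-(R-U)$, and
\begin{align*}
\tfrac d{dt}(y-\Gamma)&=-\Lambda(y-\Gamma)-(1-\gamma)mW\pi(y),\\
\tfrac d{dt}(m-\rho H)&=\rho W\big(h(y)-h(\Gamma)-(1-\gamma)m\big).
\end{align*}
We check that the field points strictly inward on each of the four faces of $\cK$. This is immediate when $\|x\|=1$ or $|R-U|=\rho$. When $\|y-\Gamma\|=\rho$, the derivative of this norm is at most $-\Lambda\rho+2B\rho\max W=-\rho$. When $m-\rho H=\pm B\rho$, we have $\pm(1-\gamma)m\ge(L_h+1)\rho$, whereas $|h(y)-h(\Gamma)|\le L_h\rho$.

Square and normalize the four constraints to write $\cK=\{E_1\le1,\ldots,E_4\le1\}$. The functions $E_i$ are $C^1$ near $\cK$, since $R\ge1$ on $\cK$. By compactness there is $c>0$ with $\langle\nabla E_i,\cR\rangle\le-c$ on $\cK\cap\{E_i\ge1-c\}$. For small $\varepsilon_0$, the step therefore decreases $E_i$ if $E_i(\xi)\ge1-c$, and in any case changes $E_i$ by less than $c$. The last claim follows from $\dot\varphi=1$.
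\end{proof}

Fix such a $\rho$ with $\rho\le\varepsilon/2$ and $(3B+2)\rho\le\varepsilon q^\star/2$. Then fix $\varepsilon_0$ as in (b), with $\varepsilon_0\le\rho\varepsilon/2$.

\subsection{The linear MDP}
Let $Y_1,\ldots,Y_J\in\cT$ span $\rset^{k+4}$, let $N>0$, and let $\eta>0$ be small. Write $\psi_i$ and $W_i$ for the values of $\psi$ and $W$ at $Y_i$. Let $\nu$ be the probability vector with $\nu_i\propto\exp(-N\|Y_i\|^2/2)$.

The states are an engine $\eng$, room states $(i,\pm)$, and gates $[i,j]$, where $1\le i,j\le J$. Each state--action pair has a \emph{label} in $\{0,\ldots,J\}$. Its action value is the following linear function of $(\ell,m,Y)\in\rset^J\times\rset\times\rset^{k+4}$.
\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{State}&\textbf{Action}&\textbf{Label}&\textbf{Action value}\\
\midrule
$\eng$&$a\in\{1,2\}$&$0$&$m+y_a$\\
$(i,\pm)$&$a\in\{1,2\}$&$i$&$\ell_i\pm\sqrt\eta\,\psi_i^\top Y$\\
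{$[i,j]$}&$1$&$i$&$\ell_i+NY_i^\top Y$\\
{$[i,j]$}&$2$&$j$&$\ell_j+NY_j^\top Y$\\
\bottomrule
\end{tabular}
\end{center}
The law of the next state depends only on the label.
\begin{itemize}
\item After label $i\ge1$, the next state is $[i,j]$ with probability $\eta^2\nu_j$ and $\eng$ with probability $\eta^3W_i$. The remaining probability is split equally between $(i,+)$ and $(i,-)$.
\item After label $0$, the next state is a uniformly chosen room state with probability $\eta^2$, and $\eng$ otherwise.
\end{itemize}
The parameter of the algorithm is $\theta=(\theta^\ell,\theta^m,\theta^Y)$, and the features are defined by the invertible linear substitution
\begin{equation}\label{eq:basis}
\ell=\theta^\ell,\qquad m=\sqrt\rho\,\theta^m,\qquad Y=\theta^Y+\frac{\theta^\ell_1}{q^\star}\,Y^\circ .
\end{equation}
The factor $\sqrt\rho$ makes $m$ slow. The last term carries $Y$ from $0$ to $Y^\circ$ while $\ell_1$ relaxes from $0$ to $q^\star$.

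The indicator of each label lies in the span of the features, so the MDP is linear. If all action values vanish, then the rooms give $\ell=0$, the gates give $Y=0$, and the engine gives $m=0$. So $\Phi$ has full column rank. Under every policy the chain is irreducible, and it moves to $\eng$ in one step with probability bounded below. Thus \Aref{a:irr} holds.

We use the affine coordinates $(\ell,\xi)$ for $\theta$, where $\xi=(m,\theta^Y+Y^\circ)$. By \eqref{eq:basis},
\begin{equation}\label{eq:xi}
(m,Y)=\xi+\big(0,(\ell_1/q^\star-1)Y^\circ\big).
\end{equation}
The initial point $\theta=0$ has $\ell=0$ and $\xi=(0,Y^\circ)$. Let $\bar F_\ell$ and $\bar F_\xi$ be the velocities of $\ell$ and $\xi$ under $\dot\theta=\bar F(\theta)$. Put $\cQ=[0,2q^\star]^J\times\cK$, and define probability weights by
\[
w_i\propto\nu_i\exp(\ell_i+NY_i^\top Y)\propto\exp\big(\ell_i-N\|Y-Y_i\|^2/2\big),\qquad 1\le i\le J .
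\]

\begin{lemma}\label{lem:field}
One can choose $Y_1,\ldots,Y_J$, $N$ and constants $c_1,C_1>0$ such that, for all small $\eta$, the following hold on $\cQ$. First, $(1-\gamma)w_i\ge c_1$. Second,
\begin{align}
\big|\bar F_{\ell_i}-(1-\gamma)w_i(q^\star-\ell_i)\big|&\le C_1\eta,\label{eq:fast}\\
\big\|\eta^{-1}\bar F_\xi-\cR(\xi)\big\|&\le\varepsilon_0/2+C_1\|\ell-q^\star\mathbf 1\|_\infty+C_1\eta .\label{eq:slow}
\end{align}
\end{lemma}
\begin{proof}
For now let the $Y_i$ and $N$ be arbitrary. All $O(\cdot)$ terms are uniform on $\cQ$ as $\eta\to0$.

\emph{Stationary law.} Under $\pi_\theta$, the labels form a Markov chain with transition matrix $I+\eta^2\mathcal L$. For distinct $i,j\ge1$, the rates in $\mathcal L$ are
\[
i\to j:\ \frac{\nu_je^{o_j}}{e^{o_i}+e^{o_j}},\qquad i\to0:\ \eta W_i,\qquad0\to i:\ \frac1J,\qquad\text{where }o_i=\ell_i+NY_i^\top Y .
\]
The first of these is Barker's rule \cite{barker}, and it is reversible with respect to $w$. At $\eta=0$, the matrix $\mathcal L$ has the single closed class $\{1,\ldots,J\}$, so its stationary law $p$ is smooth in $(\eta,\theta)$ up to $\eta=0$. Together with the balance equation at label $0$, this gives
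\[
p_i=w_i+O(\eta),\qquad p_0=\eta\sum_iw_iW_i+O(\eta^2).
\]
The two states $(i,\pm)$ have the same stationary mass, equal to $p_i/2+O(\eta^2)$. The engine has mass $p_0$, and all gates together have mass at most $\eta^2$.

\emph{Mean update.} The average of $V_\theta(i,+)$ and $V_\theta(i,-)$ is $\ell_i+\log2$. So the expected temporal difference error at $(i,\pm)$ is
\[
(1-\gamma)(q^\star-\ell_i)\mp\sqrt\eta\,\psi_i^\top Y+O(\eta^2).
\]
At $(\eng,a)$ it is $\gamma\lse(y)-y_a-(1-\gamma)m+O(\eta^2)$. We multiply by the features and sum. The terms of order $\sqrt\eta$ cancel within each room, and we obtain $\bar F_\xi=\eta(\tilde\cR_m,\tilde\cR_Y)+O(\eta^2)$, where
\begin{align*}
\tilde\cR_m&=\rho\Big(\sum_iw_iW_i\Big)\big(h(y)-(1-\gamma)m\big),\\
\tilde\cR_Y&=\Big(\sum_iw_iW_i\Big)\big(f(y)-(1-\gamma)m\pi(y),0,0\big)-\Big(\sum_iw_i\psi_i\psi_i^\top\Big)Y .
\end{align*}
The same computation gives \eqref{eq:fast}. Indeed, the last term of \eqref{eq:basis} only adds $\eta\langle Y^\circ,\tilde\cR_Y\rangle/q^\star+O(\eta^2)$ to $\bar F_{\ell_1}$.

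\emph{Choice of the rooms.} Suppose that $\ell=q^\star\mathbf 1$. Then $(m,Y)=\xi\in\cK$ and $w_i\propto\exp(-N\|Y-Y_i\|^2/2)$. If the $Y_i$ form a $\varsigma$-net of $\cT$, those at distance more than $2\varsigma$ from $Y$ have total weight at most $Je^{-3N\varsigma^2/2}$. Choose $\varsigma$ small and then $N$ large. The net can be taken to span $\rset^{k+4}$, since $\cT$ has nonempty interior. By uniform continuity, $\sum_iw_iW_i$ and $\sum_iw_i\psi_i\psi_i^\top$ are then as close as we wish to $W$ and $\psi\psi^\top$ on $\cT$. By Lemma~\ref{lem:trap}(a), we can thus ensure $\|\tilde\cR-\cR(\xi)\|\le\varepsilon_0/2$.

Finally, $\tilde\cR$ does not depend on $\eta$ and is Lipschitz in $\ell$ on $\cQ$. This proves \eqref{eq:slow}. The lower bound on $w_i$ follows from compactness.
\end{proof}

\subsection{The stochastic iterates}
The next lemma is a standard use of the Poisson equation \cite{bmp}. Put
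\[
M_t=\sum_{j<t}\alpha_j\big(F(\theta_j,z_j)-\bar F(\theta_j)\big).
\]

\begin{lemma}\label{lem:noise}
Let $\tau$ be the first time at which the on-policy iterates leave a given compact set, and let $\delta>0$. Then $\Pb(\sup_{t\le\tau}\|M_t\|>\delta)\le C\sum_t\alpha_t^2$, where $C$ does not depend on the step sizes.
\end{lemma}
\begin{proof}
Let $\MK_\theta$ be the state transition matrix under $\pi_\theta$, and let $F_\theta(s)$ be the mean of $F(\theta,z)$ given the current state $s$. By irreducibility, the equation $\chi_\theta-\MK_\theta\chi_\theta=F_\theta-\bar F(\theta)$ has a unique solution with stationary mean zero, and this solution is locally Lipschitz in $\theta$. Therefore
\[
F(\theta_j,z_j)-\bar F(\theta_j)=\mathsf m_j+\chi_{\theta_j}(s_j)-\chi_{\theta_j}(s_{j+1}),
\]
where $\mathsf m_j$ is a martingale difference that is bounded for $j<\tau$. Doob's inequality bounds the probability that $\|\sum_{j<t\wedge\tau}\alpha_j\mathsf m_j\|$ ever exceeds $\delta/2$ by $C\sum_t\alpha_t^2$.

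For $j<\tau$ we have $\|\theta_{j+1}-\theta_j\|\le C\alpha_j$. Summation by parts then bounds the remaining sum by $C(\alpha_0+\sum_t\alpha_t^2)$. This is at most $\delta/2$ when $\sum_t\alpha_t^2$ is small. Otherwise the claim holds after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\varepsilon_1\in(0,q^\star)$ with $C_1\varepsilon_1\le\varepsilon_0/4$ and $\varepsilon_1\|Y^\circ\|/q^\star\le\rho/2$. Choose $T_0$ with $q^\star e^{-c_1T_0}\le\varepsilon_1/2$. Next take $\eta$ small, and finally take $\delta\in(0,1)$ small.

Apply Lemma~\ref{lem:noise} to the closed $1$-neighborhood of $\cQ$, and work on the event $\{\sup_{t\le\tau}\|M_t\|\le\delta\}$. The sequence $\hat\theta_t=\theta_t-M_t$, with coordinates $(\hat\ell_t,\hat\xi_t)$, satisfies
\[
\hat\theta_{t+1}=\hat\theta_t+\alpha_t\bar F(\theta_t).
\]
We show by induction that $\hat\theta_t\in\cQ$ for all $t$. Suppose this holds up to time $t$. Then $\tau>t$, since otherwise $\theta_\tau$ would be within $\delta$ of $\cQ$. As $\bar F$ is uniformly continuous on compact sets and $\delta$ is chosen after $\eta$, the bounds \eqref{eq:fast} and \eqref{eq:slow} at the point $\hat\theta_t$ hold for the vector $\bar F(\theta_t)$, with $2C_1\eta$ in place of $C_1\eta$.

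\emph{The fast coordinates.} By \eqref{eq:fast},
\[
|\hat\ell_{t+1,i}-q^\star|\le(1-c_1\alpha_t)|\hat\ell_{t,i}-q^\star|+2C_1\eta\alpha_t .
\]
Take $\eta$ with $2C_1\eta/c_1\le\varepsilon_1/2$. Then $\hat\ell_{t+1}\in[0,2q^\star]^J$. Moreover, $\|\hat\ell_t-q^\star\mathbf 1\|_\infty\le\varepsilon_1$ if $t\ge t_0$, where $t_0$ is the first time at which $\sum_{j<t_0}\alpha_j\ge T_0$.

\emph{The slow coordinates.} If $t<t_0$, then \eqref{eq:slow} gives $\|\hat\xi_{t+1}-\hat\xi_0\|\le C\eta(T_0+1)$, with $C$ independent of $\eta$. Since $\hat\xi_0$ is an interior point of $\cK$, we get $\hat\xi_{t+1}\in\cK$ for small $\eta$. If $t\ge t_0$ and $2C_1\eta\le\varepsilon_0/4$, then \eqref{eq:slow} gives
\begin{equation}\label{eq:euler}
\big\|\hat\xi_{t+1}-\hat\xi_t-\eta\alpha_t\cR(\hat\xi_t)\big\|\le\eta\alpha_t\varepsilon_0 .
\end{equation}
So $\hat\xi_{t+1}\in\cK$ by Lemma~\ref{lem:trap}(b), provided $\eta\le\varepsilon_0$. This completes the induction, and shows that the iterates are bounded.

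\emph{Claims (i) and (ii).} By Lemma~\ref{lem:trap}(b), the angle $\varphi_t$ of $\hat\xi_t$ tends to infinity with increments that tend to zero. Hence both $y^+$ and $y^-$ are limit points of $\Gamma(\varphi_t)$. Write $Q_{\theta_t}(\eng,a)=m_t+y_{t,a}$. For $t\ge t_0$ and small $\delta$, \eqref{eq:xi} and the choice of $\varepsilon_1$ give
\[
|m_t|\le3B\rho,\qquad\|y_t-\Gamma(\varphi_t)\|\le2\rho .
\]
The function $\pi_1$ is $\frac12$-Lipschitz and $\rho\le\varepsilon/2$, which proves (i). Also $Q_{\theta_t}(\eng,a)\le\varepsilon q^\star/2+(3B+2)\rho\le\varepsilon q^\star$, which proves (ii).

\emph{Claim (iii).} Let $\mathrm L\theta$ consist of the last $k$ coordinates of $\theta^Y$, divided by $\rho$, and let $\beta=\eta$. The last $k$ coordinates of $Y^\circ$ vanish, so $\hat x_t=\mathrm L\hat\theta_t$ is the $x$-coordinate of $\hat\xi_t$. For $t\ge t_0$, \eqref{eq:euler} and $\varepsilon_0\le\rho\varepsilon/2$ give
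\[
\|\hat x_{t+1}-\hat x_t-\eta\alpha_tv(\hat x_t)\|\le\eta\alpha_t\varepsilon/2 .
\]
The sum of the left side over $t<t_0$ is at most $C\eta(T_0+1)\le\varepsilon/2$. For small $\delta$ we also have $\|x_t-\hat x_t\|\le\varepsilon/4$ and $\|v(x_t)-v(\hat x_t)\|\le\varepsilon/2$. Summing over $j\le t<l$ proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:other}}
By rescaling the rewards we may take $\lambda=1$. Let $\mathsf v(q)$ be $\max(q_1,q_2)$ or $\langle\pi(q),q\rangle$. In both cases $\mathsf v$ is locally Lipschitz, $\mathsf v(0)=0$, and $\mathsf v(q+c\mathbf 1)=\mathsf v(q)+c$. Put $q^\star=\gamma/(1-\gamma)$, $y^r=(1,0)$ and $Y^r=(y^r,0,0)$. We make three changes.

First, in \eqref{eq:fgh} and afterwards, replace $\pi(y)$ by $\pi(y+y^r)$ and $\lse(y)$ by $\mathsf v(y+y^r)$. Take $y^+=(q^\star/2,-M)$ and $y^-=(-M,q^\star/4)$. As $M\to\infty$,
\[
h(y^+)\to\frac\gamma2,\qquad h(y^-)\to-\frac\gamma4,\qquad
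\frac{g(y^+)}{h(y^+)}\to\frac{q^\star}2,\qquad\frac{g(y^-)}{h(y^-)}\to\frac{q^\star}4 .
\]
So \eqref{eq:engine} holds for large $M$, and $W$ is constructed as before. The probability of action $1$ tends to one at $y^+$ and to zero at $y^-$.

Second, let $r$ be the function in the table of action values at $(\ell,m,Y)=(\mathbf 1,0,Y^r)$, and let the table now describe $Q_\theta-r$. The MDP is still linear. Take $\nu_i\propto\exp(-N\|Y_i\|^2/2-NY_i^\top Y^r)$, so that again $w_i\propto\exp(\ell_i-N\|Y-Y_i\|^2/2)$. The expected error at $(i,\pm)$ is $\gamma(1+\ell_i)-\ell_i\mp\sqrt\eta\,\psi_i^\top Y+O(\eta^2)$, which has the same form as in Lemma~\ref{lem:field}.

Third, replace \eqref{eq:basis} by
\[
\ell=\theta^\ell-\mathbf 1,\qquad m=\sqrt\rho\,\theta^m,\qquad
Y=\theta^Y-Y^r+\frac{\theta_1^\ell}{q^\star+1}(Y^\circ+Y^r).
\]
Then $Q_\theta$ is linear in $\theta$. Identity \eqref{eq:xi} holds with the correction term $(\ell_1-q^\star)(Y^\circ+Y^r)/(q^\star+1)$, and $\theta=0$ has $\ell=-\mathbf 1$ and $\xi=(0,Y^\circ)$. In the definition of $\cQ$ we use the box $\|\ell-q^\star\mathbf 1\|_\infty\le q^\star+1$, and we adjust $\varepsilon_1$ and $T_0$ accordingly.

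Lemmas~\ref{lem:trap}--\ref{lem:noise} need no smoothness of the backup beyond local Lipschitz continuity. The induction and the proofs of (i) and (iii) above therefore apply and give the proposition. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Apply Lemma~\ref{lem:dom} at $\theta=\theta^\star+\tau w$, divide by $\tau^2$, and let $\tau\to0$. Together with \eqref{eq:G}, this gives $2w^\top Gw\ge\kappa_D\E_{\mu_{\theta^\star}}[Q_w^2]$. So $G$ is invertible.

\paragraph{Almost sure convergence.}
By the Robbins--Siegmund theorem \cite{rs}, a nonnegative adapted sequence converges almost surely to a finite limit if $\E[L_{t+1}\mid\cF_t]\le(1+\epsilon_t)L_t+\epsilon_t$ with $\epsilon_t\ge0$ summable. Lemma~\ref{lem:lyap} gives this inequality with $\epsilon_t=C\alpha_t^2$ once $\alpha_t\le1/2$. Hence $L_t$, and with it $\|\Delta_t\|$, converges almost surely to a finite limit.

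Fix $K>0$ and let $\Omega_t=\{\max_{j\le t}\|\Delta_j\|\le K\}$ and $\Omega_\infty=\bigcap_t\Omega_t$. Then $\Pb(\Omega_\infty)\to1$ as $K\to\infty$. The constants below may depend on $K$. On $\Omega_t$, the next $S$ iterates are within $C\alpha_t$ of $\theta_t$, so during these steps every action has probability at least $c$. By \Aref{a:irr}, any given pair then occurs among $(s_{t+i},a_{t+i})_{0\le i<S}$ with conditional probability at least $c$. We apply this to a pair that maximizes $|\phi(s,a)^\top\Delta_t|$. Since $\Phi$ has rank $d$,
\[
\sum_{i=0}^{S-1}\E[X_{t+i}^2\mid\cF_t]\ge c\|\Delta_t\|^2-C\alpha_t^2\qquad\text{on }\Omega_t .
\]
Iterating Lemma~\ref{lem:lyap} over $S$ steps gives, for large $t$,
\[
\E[L_{t+S}\mathbf 1_{\Omega_{t+S}}]\le(1-c\alpha_t)\,\E[L_t\mathbf 1_{\Omega_t}]+C\alpha_t^2 .
\]
As $\alpha_t-\alpha_{t+S}=o(\alpha_t^2)$, induction yields
\begin{equation}\label{eq:mse}
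\E\big[\|\Delta_t\|^2\mathbf 1_{\Omega_t}\big]\le C\alpha_t .
\end{equation}
By Fatou's lemma, the limit of $\|\Delta_t\|$ is zero almost surely on $\Omega_\infty$. Letting $K\to\infty$ gives $\theta_t\to\theta^\star$ almost surely.

\paragraph{Central limit theorem.}
We follow the usual averaging argument \cite{pj,fort}. Let $\Psi(z)$ be any function with mean zero under $\mu_{\theta^\star}$. The Poisson equation for the state chain under $b_{\theta^\star}$ provides $\chi$ such that $\Psi(z)+\chi(s')-\chi(s)$ has conditional mean zero given $s$ under that policy. Since $\theta\mapsto b_\theta$ is Lipschitz,
\begin{equation}\label{eq:poisson}
\Psi(z_t)=\mathsf m_t+\chi(s_t)-\chi(s_{t+1})+O(\|\Delta_t\|),
\end{equation}
where the $\mathsf m_t$ are bounded martingale differences.

By \Aref{a:real}, the vectors $\beps_t=F(\theta^\star,z_t)$ are bounded martingale differences. Applying \eqref{eq:poisson} to $\beps_t\beps_t^\top-\Sigma_{\beps}$ shows that $n^{-1}\sum_{t=1}^n\beps_t\beps_t^\top\to\Sigma_{\beps}$ in probability. By the martingale central limit theorem \cite[Theorem~3.2]{hall}, these two properties imply $n^{-1/2}\sum_{t=1}^n\beps_t\xrightarrow{d}\mathcal N(0,\Sigma_{\beps})$.

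The Hessian of $V_\theta(s)$ is bounded by $1/\lambda$. With $\Psi(z)=\nabla F(\theta^\star,z)+G$, the update therefore gives
\[
G\sum_{t=1}^n\Delta_t=\sum_{t=1}^n\beps_t-\sum_{t=1}^n\frac{\Delta_{t+1}-\Delta_t}{\alpha_t}+\sum_{t=1}^n\Psi(z_t)\Delta_t+O\Big(\sum_{t=1}^n\|\Delta_t\|^2\Big).
\]
We bound the expected norms of the last three terms on $\Omega_\infty$, using \eqref{eq:mse}. The first is $O(n^{\omega/2})$ after summation by parts, and the third is $O(n^{1-\omega})$. For the second we use \eqref{eq:poisson}. The martingale $\sum_t\mathsf m_t\Delta_t\mathbf 1_{\Omega_t}$ has $L^2$ norm $O(n^{(1-\omega)/2})$. Since $\|\Delta_{t+1}-\Delta_t\|\le C\alpha_t$ on $\Omega_\infty$, summation by parts bounds the terms containing $\chi$ by $O(n^{1-\omega})$. The remainder is again $O(n^{1-\omega})$.

All these bounds are $o(\sqrt n)$ because $\omega\in(1/2,1)$. Letting $K\to\infty$ and applying Slutsky's lemma completes the proof. \qed
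\end{document}
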